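\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Rates for Parameter-Free Locally Private\\ Stochastic Subgradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex risk minimization from $\eps$-locally differentially private ($\eps$-LDP) subgradients when the norm of the solution is unknown.
The BANCO algorithm of \citet{JO19a} removes the learning rate from this problem, but its guarantee holds only in expectation and multiplies the dimension $d$ by a logarithmic factor.
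We give a one-pass algorithm, BORA (Betting On RAdii), that takes an arbitrary reference scale $r>0$. For $\eps\le1$, with probability $1-\delta$ and for all $D\ge r$, its excess risk after $T$ samples against comparators of norm at most $D$ is
\[
O\left(\frac{D}{\eps\sqrt T}\sqrt{d+\ln\ln(e+D/r)+\ln(1/\delta)}\right).
\]
A second setting of the algorithm gives a bound in expectation, with $d+\ln(e+D/r)$ under the root.
We extend both bounds to every $\eps>0$ and show that they are minimax optimal up to absolute constants.
The high-probability bound is new even without privacy, where it closes the gap between the upper and lower bounds of \citet{CH22,CH24}.
\end{abstract}

\section{Introduction}

This paper determines how much accuracy a locally private learner must give up when it cannot tune its learning rate.
The goal is to minimize a risk $R(w)=\E_{x\sim P}[\ell(w,x)]$ over $w\in\R^d$, where $\ell(\cdot,x)$ is convex and $1$-Lipschitz.
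Each of $T$ individuals holds an independent sample from $P$ and releases one sanitized subgradient.

Private stochastic subgradient descent (SGD) \citep{SCS13} competes well with a point $u$ if its learning rate is proportional to $\|u\|$.
That norm is unknown, and searching for it through repeated runs spends privacy budget.
\citet{JO19a} avoid the search with BANCO, whose output $\bar w$ satisfies
\begin{equation}\label{eq:banco}
\E R(\bar w)-R(u)\le O\left(\frac{d\|u\|}{\eps\sqrt T}\sqrt{\ln\left(1+\frac{d^2\|u\|T}{\eps^2}\right)}+\frac1T\right).
\end{equation}
They leave high-probability bounds as future work.
Later results, reviewed below, give such bounds and reduce the logarithm, but do not identify the optimal rate.

We show that the costs of dimension and of adaptation \emph{add}.
Fix a reference scale $r>0$ and let $D=\max(\|u\|,r)$. Define
\begin{equation}\label{eq:L}
L_{\E}(D)=\ln(e+D/r),\qquad L_\delta(D)=\ln\frac{e\ln(e+D/r)}{\delta},
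\end{equation}
and, with $L$ either of these two functions,
\begin{equation}\label{eq:rate}
\Gamma(D)=\sqrt{\frac1T\left(\frac{d}{\min(\eps,\eps^2)}+\frac{L(D)}{\min(1,\eps^2)}\right)}.
\end{equation}
BORA has excess risk $O(D\,\Gamma(D))$ in expectation when run with $L=L_\E$, and with probability $1-\delta$ when run with $L=L_\delta$. We prove matching lower bounds for both.

The main idea is to change the notion of regret.
We keep one learner for each candidate radius, and divide the regret against it in each round by the larger of its radius and the radius being played.
All learners then have the same range, so choosing among them costs only the logarithm of their number.
A new online-to-batch conversion turns this normalized regret into a risk bound.
Section~\ref{sec:setting} sets up the problem, Section~\ref{sec:main} gives the algorithm, theorems and proofs, and Section~\ref{sec:future} lists open questions.

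\paragraph{Related work.}
Parameter-free learning from noisy subgradients was developed, in expectation, by \citet{JO19b} and \citet{vdH19}. The latter also adapts to unknown symmetric noise.
For a known radius, the dimension term in \eqref{eq:rate} is familiar from private estimation and optimization \citep{DJW18,BDFKR18,DR19,ACMT21}.
For $\eps\le1$, one can insert the randomizer of \citet{DJW18} into the general regret bound of \citet{JO19b}. The leading term is our expected rate with an extra $\ln(T/\eps)$ added to $L_\E$.
Without privacy, the expected rate is known to be attainable \citep{MO14} and optimal \citep{CH24}.
Our upper bound in expectation is therefore a refinement of what existing tools give. The main advance is the bound in probability, together with the matching private lower bounds.

\citet{ZC22} obtain high-probability parameter-free regret with polylogarithmic overhead.
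For bounded stochastic subgradients and fixed $\delta$, \citet{CH22} reduce the overhead to $O(\ln\ln(DT/r))$, and \citet{CH24} prove a lower bound of $\Omega(\sqrt{\ln\ln(D/r)})$ for first-order methods.
\citet{LKBCH26} list these as the known bounds, and we are not aware of a later improvement.
On optimally sanitized subgradients with $\eps\le1$, the method of \citet{CH22} multiplies $D/(\eps\sqrt T)$ by $\sqrt d\,\ln\ln(DT/r)$. Our factor is $\sqrt{d+\ln\ln(e+D/r)}$.
With unrestricted access to the samples, the iterated logarithm can be removed altogether \citep{LKBCH26,KCH26}. Theorem~\ref{thm:lower} shows that no sequentially interactive $\eps$-LDP protocol with $\eps\le1$ can do this.

Several ingredients of our algorithm are borrowed.
Learners on nested balls appear in \citet{FKMS17}, and regret with expert-dependent weights in \citet{BM07}.
The mixture potential is of the type used by \citet{CV10}, \citet{KvE15} and BANCO.
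Our choice of the radius to play is a smooth form of the median query in noisy binary search \citep{BZ74}.
Norm penalties that cancel the error caused by large iterates are used by \citet{ZC22} and \citet{LKBCH26}.

\section{Problem Definition and Preliminaries}\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean norm, $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$ and $(a)_+=a\vee0$.
An \emph{instance} consists of a distribution $P$, a loss $\ell$ that is convex and $1$-Lipschitz in $w\in\R^d$ and has finite risk, and a measurable choice of subgradients $\nabla\ell(w,x)$.
The samples $x_1,\dots,x_T$ are i.i.d.\ from $P$.

\paragraph{Locally private protocols.}
We use the standard sequentially interactive model \citep{DJW18}.

\begin{defn}[Local differential privacy]
A channel $Q$ is $\eps$-LDP if $Q(S\mid x)\le e^\eps Q(S\mid x')$ for all inputs $x,x'$ and measurable sets $S$.
An $\eps$-LDP protocol draws an independent seed $Y_0$. In round $t$ it chooses an $\eps$-LDP channel $Q_t$ as a function of $Y_{0:t-1}$ and observes $Y_t\sim Q_t(\cdot\mid x_t)$. Its output is a function of $Y_{0:T}$.
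The protocol is \emph{first-order} if $Q_t(\cdot\mid x)$ depends on $x$ only through $\nabla\ell(w_t,x)$, for a point $w_t$ determined by $Y_{0:t-1}$.
\end{defn}

\paragraph{Assumptions.}
Our algorithm queries $w_t$ and receives a vector $\hat g_t$. Let $\E_t$ denote expectation given $\hat g_1,\dots,\hat g_{t-1}$.
The analysis needs only that, for known constants $\Sigma>0$ and $s\ge1$,
\begin{equation}\label{eq:noise}
g_t:=\E_t\hat g_t\in\partial R(w_t),\qquad \|\hat g_t\|\le\Sigma,\qquad \sup_{\|a\|\le1}\E_t\exp\left(\la\hat g_t,a\ra^2/s^2\right)\le e .
\end{equation}
As in \citet{JO19a}, we separate the total size $\Sigma$ of the feedback from its size $s$ along one direction.
Unsanitized subgradients satisfy \eqref{eq:noise} with $\Sigma=s=1$.

\section{Parameter-free Stochastic Optimization at the Optimal Rate}\label{sec:main}

BORA keeps a projected gradient learner for each radius in a geometric grid, and bets on which radius is right.
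Fix $r>0$ and choose $L=L_\E$ or $L=L_\delta$ with $\delta\in(0,1)$. The radii, their prior weights and a convex penalty $\psi$ on the radius are
\[
\rho_k=re^{k/100},\quad \pi_k=\frac1{(k+1)(k+2)},\quad
\lambda(z)=3\cdot10^4\,\frac{\Sigma+s\sqrt{L(z)}}{\sqrt T},\quad \psi(z)=\int_0^z\lambda(y)\,dy .
\]
We have not optimized the constants. If $\lambda(r)>1$, the algorithm returns $0$. Otherwise $k$ ranges over $0,\dots,K$, where $K$ is the largest index with $\lambda(\rho_K)\le1$.
With $c_t=1+t/T$, the betting potential is
\begin{equation}\label{eq:potential}
F_t(A)=\frac2{\sqrt\pi}\int_0^\infty e^{yA-c_ty^2}\,dy=\frac{e^{A^2/(4c_t)}}{\sqrt{c_t}}\left(1+\erf\frac{A}{2\sqrt{c_t}}\right).
\end{equation}
Algorithm~\ref{alg} gives the pseudocode, where $\Pi$ is the projection onto the unit ball.

\begin{algorithm}[ht]
\caption{Betting On RAdii (BORA)}\label{alg}
\begin{algorithmic}[1]
\STATE Initialize $q_{1,k}=0\in\R^d$ and $A_{0,k}=0$ for $k=0,\dots,K$
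\FOR{$t=1$ \TO $T$}
\STATE Compute the weights $p_{t,k}=\pi_kF_t'(A_{t-1,k})$
\STATE Find the magnitude $m_t\in[r,\rho_K]$ that solves $\sum_kp_{t,k}\dfrac{m_t-\rho_k}{m_t\vee\rho_k}=0$
\STATE Set $w_t=\sum_k\tilde p_{t,k}\,\rho_k\,q_{t,k}$, where $\tilde p_{t,k}\propto p_{t,k}/(m_t\vee\rho_k)$ and $\sum_k\tilde p_{t,k}=1$
\STATE Query $w_t$ and receive $\hat g_t$
\STATE For each $k$, set $a_{t,k}=\dfrac{\la\hat g_t,w_t-\rho_kq_{t,k}\ra+\psi(m_t)-\psi(\rho_k)}{m_t\vee\rho_k}$ and $A_{t,k}=A_{t-1,k}+\dfrac{a_{t,k}}{6s\sqrt T}$
\STATE For each $k$, set $q_{t+1,k}=\Pi\left(q_{t,k}-\dfrac{\rho_k}{m_t\vee\rho_k}\cdot\dfrac{\hat g_t}{\Sigma\sqrt T}\right)$
\ENDFOR
\STATE Let $b$ be the $\lceil3T/4\rceil$-th smallest of $m_1,\dots,m_T$, and let $\alpha_t=1\wedge(b/m_t)$
\STATE Return $\bar w=\sum_t\alpha_tw_t\big/\sum_t\alpha_t$
\end{algorithmic}
\end{algorithm}

The weights $p_{t,k}$ are positive. The sum in line 4 is therefore continuous and strictly increasing in $m_t$. It is nonpositive at $r$ and nonnegative at $\rho_K$, so $m_t$ exists and is unique.
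Lines 4 and 5 give $m_t=\sum_k\tilde p_{t,k}\rho_k$. Hence
\begin{equation}\label{eq:balance}
\|w_t\|\le m_t\qquad\text{and}\qquad\sum_kp_{t,k}a_{t,k}\le0 .
\end{equation}
Indeed, the inner products cancel in the last sum, which leaves a positive multiple of $\psi(m_t)-\sum_k\tilde p_{t,k}\psi(\rho_k)\le0$.

To sanitize subgradients we use the hemisphere randomizer of \citet{DJW18}, with the standard device of splitting a large budget over several reports.
Let $n=d\wedge\lceil\eps\rceil$. Let $\gamma$ be the mean absolute value of a coordinate of a uniform unit vector in $\R^d$, and let $\tau=\coth(\eps/(2n))/\gamma$.
Individual $t$ computes $g=\nabla\ell(w_t,x_t)$ and proceeds as follows.
\begin{enumerate}
\item Draw $v=\pm g/\|g\|$ with probabilities $(1\pm\|g\|)/2$. If $g=0$, use any fixed unit vector in place of $g/\|g\|$.
\item Draw an independent, uniformly random orthonormal system $z_1,\dots,z_n$.
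\item For each $i$, let $\omega_i$ be $\sign\la z_i,v\ra$, flipped independently with probability $1/(1+e^{\eps/n})$.
\item Release $\hat g_t=\frac\tau n\sum_i\omega_iz_i$.
\end{enumerate}
We run Algorithm~\ref{alg} on these reports with $\Sigma=\tau/\sqrt n$ and $s=\tau\sqrt{3/d}$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $d,T\ge1$ and $\eps,r>0$.
Algorithm~\ref{alg} with the randomizer above is a first-order $\eps$-LDP protocol. On every instance, writing $D=\|u\|\vee r$:
\begin{enumerate}
\item[(a)] With $L=L_\delta$, with probability at least $1-\delta$, simultaneously for all $u\in\R^d$,
\[
R(\bar w)-R(u)\le\frac{CD}{\sqrt T}\sqrt{\frac d{\eps\wedge\eps^2}+\frac{\ln\ln(e+D/r)+\ln(e/\delta)}{1\wedge\eps^2}} .
\]
\item[(b)] With $L=L_\E$, for all $u\in\R^d$,
\[
\E R(\bar w)-R(u)\le\frac{CD}{\sqrt T}\sqrt{\frac d{\eps\wedge\eps^2}+\frac{\ln(e+D/r)}{1\wedge\eps^2}} .
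\]
\end{enumerate}
\end{theorem}

To compare with \eqref{eq:banco}, take $\eps\le1$ and $r=\eps/\sqrt{dT}$. Part (b) becomes
\[
\E R(\bar w)-R(u)\le O\left(\frac{\|u\|}{\eps\sqrt T}\sqrt{d+\ln\left(e+\frac{\|u\|\sqrt{dT}}{\eps}\right)}+\frac1T\right).
\]
Thus $d\sqrt{\ln(\cdot)}$ improves to $\sqrt{d+\ln(\cdot)}$, and part (a) improves it further to $\sqrt{d+\ln\ln(\cdot)}$ at any fixed confidence.
This does not contradict the near-optimality of \eqref{eq:banco} noted by \citet{JO19a}, which concerns a prescribed noise level.
The next theorem allows the protocol to choose its own randomizers.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $d,T\ge1$, $\eps>0$, $\bar D\ge r>0$ and $\delta\in(0,1/100]$.
Consider an $\eps$-LDP protocol with output $\hat w$, required to be first-order only if $\eps>1$.
Suppose that, whenever $R$ has a minimizer $w^\star$ with $\|w^\star\|\le\bar D$, the bound
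\[
R(\hat w)-R(w^\star)\le B\,(\|w^\star\|\vee r)
\]
holds with probability at least $1-\delta$ (respectively, in expectation).
Then $B\ge c\,(1\wedge\Gamma(\bar D))$, where $\Gamma$ is given by \eqref{eq:rate} with $L=L_\delta$ (respectively, $L=L_\E$).
\end{theorem}

BORA achieves $B=C\,\Gamma(\bar D)$ for all $\bar D$ at once, and returning $0$ achieves $B=1$. The two theorems therefore match in every parameter.

A round of Algorithm~\ref{alg} takes $O(d(K+1))$ operations, since line 4 reduces to a quadratic equation between consecutive radii.
For $L_\E$ we have $K=O(T)$. For $L_\delta$ the full grid can be exponentially long in $T$.
However, the proof shows that the grid may be cut at any index, with the same guarantee for all $u$ in the largest remaining ball.
Cutting at radius $re^T$ gives $K\le100T$. For $\eps\le1$ this excludes only comparators for which \eqref{eq:banco} is already of the trivial order $\|u\|$.

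\subsection{Proof of the Upper Bound}

Theorem~\ref{thm:main} follows at once from the next two statements, the first about the optimizer and the second about the randomizer.

\begin{theorem}\label{thm:general}
Let $R$ be convex and $1$-Lipschitz, assume \eqref{eq:noise}, and write $D=\|u\|\vee r$.
With $L=L_\delta$, Algorithm~\ref{alg} satisfies $R(\bar w)-R(u)\le5D\lambda(D)$ simultaneously for all $u$, with probability at least $1-\delta$.
With $L=L_\E$, it satisfies $\E R(\bar w)-R(u)\le5D\lambda(D)$ for all $u$.
\end{theorem}

For $\Sigma=s=1$ the first bound is $O(D\sqrt{L_\delta(D)/T})$. This matches the non-private lower bound of \citet[Theorem 2]{CH24}.

\begin{lemma}\label{lem:randomizer}
The randomizer is $\eps$-LDP and satisfies \eqref{eq:noise}. Moreover,
\[
1\le s^2\le\frac{120}{1\wedge\eps^2},\qquad\Sigma^2\le40\left(\frac d{\eps\wedge\eps^2}+\frac1{1\wedge\eps^2}\right).
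\]
\end{lemma}

\begin{proof}
Given $v$ and $z_{1:n}$, each sign pattern has probability between $(1+e^{\eps/n})^{-n}$ and $e^\eps(1+e^{\eps/n})^{-n}$. These bounds survive averaging over $v$, and $z_{1:n}$ is independent of the data. This proves privacy.

By rotational symmetry, $\E[\omega_iz_i\mid v]=\tanh(\eps/(2n))\,\gamma v=v/\tau$. Since $\E[v\mid g]=g$, the report is unbiased for $g$, and so $g_t\in\partial R(w_t)$. Orthonormality gives $\|\hat g_t\|=\Sigma$.

Write a standard Gaussian vector as $\eta=\|\eta\|z$, with $z$ uniform on the sphere and independent of $\|\eta\|$.
For $\|a\|\le1$, Cauchy--Schwarz gives $\la\hat g_t,a\ra^2/s^2\le\frac1n\sum_i d\la z_i,a\ra^2/3$. Applying Jensen's inequality over $i$, and then over $\|\eta\|^2$,
\[
\E_te^{\la\hat g_t,a\ra^2/s^2}\le\E e^{d\la z,a\ra^2/3}\le\E e^{\la\eta,a\ra^2/3}\le\sqrt3<e .
\]

Finally, $\gamma^2\le1/d$ gives $s\ge1$. We also have $\sqrt{2/\pi}=\gamma\,\E\|\eta\|\le\gamma\sqrt d$ and $\coth(\eps/(2n))\le1+2n/\eps\le5/(1\wedge\eps)$. These give the upper bound on $s^2$.
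The bound on $\Sigma^2=s^2d/(3n)$ follows from $d/n\le1+d/(1\vee\eps)$.
\end{proof}

We turn to Theorem~\ref{thm:general}. If $\lambda(r)>1$, then $R(0)-R(u)\le D\le D\lambda(D)$ and there is nothing more to prove. Assume from now on that $\lambda(r)\le1$.
Both choices of $L$ are nondecreasing and at least $1$, and they satisfy
\begin{equation}\label{eq:facts}
\lambda(20z)\le2\lambda(z),\qquad\ln(1/\pi_k)\le10L(\rho_k).
\end{equation}
The first inequality holds because $L(20z)\le L(z)+3\le4L(z)$.
For the second, $k+2\le102L_\E(\rho_k)$ gives $\ln(1/\pi_k)\le10(1+\ln L_\E(\rho_k))$, and $1+\ln L_\E\le L_\E\wedge L_\delta$.

Define
\[
\phi(z)=\min_{\|u\|\le z}R(u),\qquad h(z)=\phi(z)+\psi(z),\qquad H_t=R(w_t)+\psi(m_t).
\]
The function $\phi$ is continuous, convex and nonincreasing, so $h$ is continuous and convex. By \eqref{eq:balance}, $H_t\ge h(m_t)$.
We first bound the normalized regret against every radius.

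\begin{lemma}\label{lem:regret}
There is a random variable $Z\ge0$ with $\E e^Z\le4$ such that, for all $k\le K$,
\begin{equation}\label{eq:regret}
\frac1T\sum_{t=1}^T\frac{H_t-h(\rho_k)}{m_t\vee\rho_k}\le\kappa_k:=\frac{\Sigma+34s\sqrt{Z+10L(\rho_k)}}{\sqrt T}.
\end{equation}
\end{lemma}

\begin{proof}
If a random variable $X$ satisfies $\E e^{X^2/\nu^2}\le e$, then
\begin{equation}\label{eq:mgf}
\E e^{yX}\le y\,\E X+e^{2y^2\nu^2}\qquad\text{for all }y\ge0 .
\end{equation}
For $y\nu\le1$, this follows from $e^x\le x+e^{x^2}$ and Jensen's inequality.
For $y\nu>1$, the inequality $yX\le y^2\nu^2/2+X^2/(2\nu^2)$ gives $\E e^{yX}\le e^{y^2\nu^2}$. Also $-y\E X\le y\nu\le e^{y^2\nu^2}$, and the two bounds add up to at most $e^{2y^2\nu^2}$.

Now let $X=\la\hat g_t,a\ra+a_0$, where $a$ and $a_0$ are determined by the past, $\|a\|\le2$ and $|a_0|\le2$.
Then $X^2/(4s)^2\le\frac12\la\hat g_t,a/2\ra^2/s^2+\frac12$, so \eqref{eq:mgf} holds conditionally with $\nu=4s$.
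For $X'=X/(6s\sqrt T)$ this gives $\E_te^{yX'}\le y\E_tX'+e^{y^2/T}$. Integrating as in \eqref{eq:potential}, for any $A$ determined by the past,
\begin{equation}\label{eq:step}
\E_tF_t(A+X')\le F_{t-1}(A)+F_t'(A)\,\E_tX' .
\end{equation}

Let $u_k$ minimize $R$ over the ball of radius $\rho_k$, and put
\[
\xi_{t,k}=\frac{\la g_t-\hat g_t,w_t-u_k\ra}{m_t\vee\rho_k},\qquad M_{t,k}=\frac1{6s\sqrt T}\sum_{i\le t}\xi_{i,k}.
\]
Both $a_{t,k}$ and $\xi_{t,k}$ have the form of $X$ above, because $\|w_t\|\le m_t$, $\|g_t\|\le1$, and $\psi$ is $1$-Lipschitz on $[0,\rho_K]$.
By \eqref{eq:step}, \eqref{eq:balance} and $\E_t\xi_{t,k}=0$, the process
\[
\Phi_t=\sum_k\pi_k\big(F_t(A_{t,k})+F_t(M_{t,k})\big)
\]
is a supermartingale with $\Phi_0\le2$.
Set $Z=\ln(1+\sqrt2\,\Phi_T)$, so that $\E e^Z\le4$.
Since $F_T(A)\ge e^{A^2/8}/\sqrt2$ for $A\ge0$, we obtain
\begin{equation}\label{eq:AM}
A_{T,k}\vee M_{T,k}\le\sqrt{8\,(Z+\ln(1/\pi_k))}\qquad\text{for all }k .
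\end{equation}

Convexity gives $R(w_t)-\phi(\rho_k)\le\la g_t,w_t-u_k\ra$, and hence
\[
\frac{H_t-h(\rho_k)}{m_t\vee\rho_k}\le a_{t,k}+\xi_{t,k}+\left\la\frac{\rho_k\,\hat g_t}{m_t\vee\rho_k},\;q_{t,k}-\frac{u_k}{\rho_k}\right\ra .
\]
Summed over $t$, the last term is the regret of projected gradient descent on the unit ball, started at $0$, with step $1/(\Sigma\sqrt T)$ and gradients of norm at most $\Sigma$. It is at most $\Sigma\sqrt T$ \citep{Z03}.
The other two terms sum to $6s\sqrt T(A_{T,k}+M_{T,k})$. We conclude with \eqref{eq:AM}, \eqref{eq:facts} and $12\sqrt8\le34$.
\end{proof}

The usual online-to-batch conversion does not apply to \eqref{eq:regret}, because the weights of the rounds depend on the unknown radius.
The next lemma is deterministic. It shows that the single weighting $\alpha_t$ works for all radii.

\begin{lemma}\label{lem:conversion}
Let $\Xi=\max_{k\le K}\rho_k\big(8\kappa_k-\lambda(\rho_k)/30\big)_+$. For every $D\in[r,\rho_K]$,
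\[
R(\bar w)\le\phi(D)+2D\lambda(D)+\Xi .
\]
\end{lemma}

\begin{proof}
At least $3T/4$ rounds have $m_t\le b$, and at least $T/4$ have $m_t\ge b$. In particular, $3T/4\le\sum_t\alpha_t\le T$.
Let $k$ be the least index with $\rho_k\ge D\vee2b$, or $k=K$ if there is none. Then
\begin{equation}\label{eq:k}
D\vee b\le\rho_k\le1.02\,(D\vee2b),\qquad \alpha_t\le\frac{\rho_k}{m_t\vee\rho_j}\quad\text{for all }j\le k .
\end{equation}
Let $\bar H=\sum_t\alpha_tH_t/\sum_t\alpha_t$. We first show that
\begin{equation}\label{eq:claim}
\bar H\le h(D)+\rho_k\big(8\kappa_k+\lambda(\rho_k)/75\big).
\end{equation}
Let $z^\star$ minimize $h$ over $[r,\rho_K]$.

\emph{Case 1: $z^\star\le\rho_k$.}
Let $j\le k$ be the least index with $\rho_j\ge z^\star$, so that $\rho_j-z^\star\le\rho_j/100$.
Since $\phi$ is nonincreasing, $h(\rho_j)-h(z^\star)\le\rho_j\lambda(\rho_k)/100$. Applying \eqref{eq:regret} at $j$ and using $\kappa_j\le\kappa_k$,
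\[
\frac1T\sum_t\frac{H_t-h(z^\star)}{m_t\vee\rho_j}\le\kappa_k+\frac{\lambda(\rho_k)}{100}.
\]
Every summand is nonnegative, since $H_t\ge h(m_t)\ge h(z^\star)$.
So \eqref{eq:k} gives $\bar H-h(z^\star)\le\frac43\rho_k(\kappa_k+\lambda(\rho_k)/100)$. This implies \eqref{eq:claim}, because $h(z^\star)\le h(D)$.

\emph{Case 2: $z^\star>\rho_k$.}
Here $k<K$, so $\rho_k\ge2b$. By convexity, $h(\rho_k)\le h(D)$, and $h$ has a subgradient $-\sigma\le0$ at $\rho_k$. Therefore
\[
\Delta_t:=H_t-h(\rho_k)-\sigma(\rho_k-m_t)\ge0 .
\]
The ratio $(\rho_k-m_t)/(m_t\vee\rho_k)$ is at least $1/2$ when $m_t\le b$, and is always at least $-1$. Its average over $t$ is thus at least $3/8-1/4=1/8$. Applying \eqref{eq:regret} at $k$,
\[
\frac1T\sum_t\frac{\Delta_t}{m_t\vee\rho_k}+\frac\sigma8\le\kappa_k .
\]
Since $H_t-h(\rho_k)\le\Delta_t+\sigma\rho_k$, we get from \eqref{eq:k} that
\[
\bar H-h(\rho_k)\le\frac{4\rho_k}{3T}\sum_t\frac{\Delta_t}{m_t\vee\rho_k}+\sigma\rho_k\le8\rho_k\kappa_k .
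\]
This again implies \eqref{eq:claim}.

It remains to show that the penalty contained in $\bar H$ pays for $\rho_k$ when $\rho_k$ is much larger than $D$.
Since $\psi(z)/z$ is nondecreasing, $\alpha_t\psi(m_t)\ge\psi(b)$ whenever $m_t\ge b$. Together with Jensen's inequality, this gives
\[
R(\bar w)\le\bar H-\psi(b)/4 .
\]
If $2b\ge D$, then $b\ge0.49\rho_k$, and \eqref{eq:facts} gives $\psi(b)\ge(b-\rho_k/20)\,\lambda(\rho_k/20)\ge\rho_k\lambda(\rho_k)/5$.
If $2b<D$, then $\rho_k\lambda(\rho_k)\le2.04\,D\lambda(D)$. In both cases,
\[
\psi(b)/4\ge\rho_k\lambda(\rho_k)/20-D\lambda(D).
\]
The lemma follows from \eqref{eq:claim}, $h(D)\le\phi(D)+D\lambda(D)$ and $\frac1{20}-\frac1{75}\ge\frac1{30}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We claim that for every $u$,
\begin{equation}\label{eq:all}
R(\bar w)-R(u)\le4D\lambda(D)+\Xi .
\end{equation}
If $D\le\rho_K$, this follows from Lemma~\ref{lem:conversion} and $\phi(D)\le R(u)$.
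If $D>\rho_K$, then $\lambda(D)\ge\lambda(\rho_{K+1})/2>1/2$. This is the only place where the maximality of $K$ is used.
Thus $\phi(r)\le R(0)\le R(u)+2D\lambda(D)$, and \eqref{eq:all} follows from Lemma~\ref{lem:conversion} applied at $r$.

To bound $\Xi$, note that
\[
8\kappa_k-\frac{\lambda(\rho_k)}{30}\le\frac s{\sqrt T}\left(272\sqrt{Z+10L(\rho_k)}-1000\sqrt{L(\rho_k)}\right).
\]
Since $272\sqrt{12}<1000$, the right side is nonpositive when $Z\le2L(\rho_k)$, and it is always at most $272s\sqrt{Z/T}$.

Suppose $L=L_\delta$. By Markov's inequality, $Z\le\ln(4/\delta)$ with probability at least $1-\delta$. Since $\ln(4/\delta)\le2L_\delta(\rho_k)$ for all $k$, we have $\Xi=0$ on this event.

Suppose $L=L_\E$. Only radii $\rho_k\le re^{Z/2}$ can contribute to $\Xi$. Since $\sqrt Z\le e^{Z/2}$,
\[
\E\,\Xi\le272\,rs\,\E e^Z/\sqrt T\le r\lambda(r)\le D\lambda(D).\qedhere
\]
\end{proof}

\subsection{Proof of the Lower Bound}

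It suffices to treat each term of $\Gamma$ separately, since a sum of at most three terms is comparable to the largest one.

\paragraph{The dimension term.}
Bounds of this order are known \citep{DJW18,DR19}. We prove the form we need by combining a Beta-prior identity, as in \citet{SU17}, with a sub-Gaussian argument in the style of \citet{BCO20}.

Let $\bar\eps=\eps\wedge\eps^2$, $\theta=\frac12\wedge\frac1{50}\sqrt{d/(T\bar\eps)}$ and $\beta=(\theta^{-2}-1)/2$.
Draw $\mu\in[-1,1]^d$ with the variables $(1+\mu_i)/2$ i.i.d.\ $\mathrm{Beta}(\beta,\beta)$.
Let $P_\mu$ be the product distribution on $\{\pm1\}^d$ with mean $\mu$, and let
\[
\ell(w,x)=\tfrac12\left((\|w\|-r)_+-\la x,w\ra/\sqrt d\right).
\]
The risk is minimized at $r\mu/\|\mu\|$, and projecting onto the ball of radius $r$ does not increase it.
With $v=\Pi(\hat w/r)$, the excess risk is therefore at least $r\mathcal E$, where
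\[
\mathcal E=\frac{\|\mu\|-\la v,\mu\ra}{2\sqrt d}\in\left[0,\frac{\|\mu\|}{\sqrt d}\right].
\]
We have $\E\mu_i^2=\theta^2$ and $\E\mu_i^4\le3\theta^4$. H\"older's inequality then gives
\[
\E\|\mu\|\ge(\E\|\mu\|^2)^{3/2}\big/(\E\|\mu\|^4)^{1/2}\ge\theta\sqrt{d/3}\ge0.57\,\theta\sqrt d .
\]
By conjugacy, $\E[\mu\mid x_{1:T}]=\sum_tx_t/(T+2\beta)$. Since $v$ is independent of $\mu$ given $x_{1:T}$,
\[
2\beta\,\E\la v,\mu\ra=\E\Big\la v,\sum_t(x_t-\mu)\Big\ra=\E\Big\la v,\sum_t\zeta_t\Big\ra,
\qquad\zeta_t:=\E[x_t-\mu\mid\mu,Y_{0:T}].
\]

Given $\mu$ and $Y_{0:T}$, the law of $x_t$ is proportional to $P_\mu(x)$ times the density of $Q_t(\cdot\mid x)$ at $Y_t$.
This law depends only on $(\mu,Y_{0:t})$, so the $\zeta_t$ are martingale differences given $\mu$.
Its density with respect to $P_\mu$ lies in $[e^{-\eps},e^\eps]$. Its KL divergence from $P_\mu$ is thus at most $\eps\wedge(e^\eps-1)^2\le3\bar\eps$.
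The Donsker--Varadhan inequality and Hoeffding's lemma give $\la a,\zeta_t\ra\le3\bar\eps+\|a\|^2/2$ for all $a$, so $\|\zeta_t\|^2\le6\bar\eps$.
By orthogonality of the $\zeta_t$,
\[
\E\la v,\mu\ra\le\frac{\sqrt{6T\bar\eps}}{2\beta}\le\frac43\theta^2\sqrt{6T\bar\eps}\le0.07\,\theta\sqrt d .
\]
Hence $\E\mathcal E\ge\theta/4$. Since $\E\mathcal E^2\le\theta^2$, the Paley--Zygmund inequality gives $\Pr(\mathcal E\ge\theta/8)\ge1/64>\delta$.
Under either hypothesis of the theorem, $B\ge\theta/8$.

\paragraph{The adaptation terms.}
We follow the reductions of \citet{CH24} to coin testing and to noisy binary search \citep{KK07}.
To handle arbitrary private channels, we use one fixed loss and place the location of the optimum in a rare sample.

Take the sample space $\{\oplus,\ominus\}\cup\R$ and write $w^{(1)}$ for the first coordinate of $w$. Let
\[
\ell(w,\oplus)=w^{(1)},\qquad\ell(w,\ominus)=-w^{(1)},\qquad\ell(w,z)=|w^{(1)}-z|\quad(z\in\R),
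\]
with slope $+1$ chosen at the kink. For a number $J>0$ to be specified, set
\[
\theta=\theta_J:=\frac12\left(1\wedge\sqrt{\frac J{T(1\wedge\eps^2)}}\right).
\]
Let $P_z$ put mass $\theta$ on $z$ and mass $(1-\theta)/2$ on each of $\oplus$ and $\ominus$.
The risk is $\theta|w^{(1)}-z|$, which has a minimizer of norm $|z|$.
Let $\mathbb P_z$ be the law of $Y_{0:T}$ under $P_z$. We claim that
\begin{equation}\label{eq:kl}
\KL(\mathbb P_z\,\|\,\mathbb P_{z'})\le4T\theta^2(1\wedge\eps^2)\le J\qquad\text{for all }z,z' .
\end{equation}
By the chain rule it is enough to consider one round, given the past.
Suppose $\eps\le1$. Let $q(\cdot\mid x)$ be the densities of the channel on the four relevant inputs, and let $f_z$ be the density of the message under $P_z$. Then
\[
|f_z-f_{z'}|=\theta\,|q(\cdot\mid z)-q(\cdot\mid z')|\le\theta(e^\eps-1)\min_xq(\cdot\mid x)\le\theta(e^\eps-1)f_{z'} .
\]
So the $\chi^2$ divergence, and hence the KL divergence, is at most $3\theta^2\eps^2$.
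Suppose instead $\eps>1$, so the protocol is first-order. The subgradient is plus or minus the first basis vector, with probabilities $(1\pm\theta)/2$ in some order. By data processing, the divergence is at most $\theta\ln\frac{1+\theta}{1-\theta}\le4\theta^2$. This proves \eqref{eq:kl}.

Let $\Lambda=\bar D/r$ and $N=1+\lfloor\log_3\Lambda\rfloor$. For each of the following choices of $J$, we assume $B\le\theta_J/8$ and reach a contradiction.
\begin{enumerate}
\item \emph{Guarantee in expectation, $J=\frac13\ln(3\Lambda)$.}
By Markov's inequality, the event $|\hat w^{(1)}|\ge\bar D/2$ has probability at most $1/(4\Lambda)$ under $\mathbb P_0$ and at least $3/4$ under $\mathbb P_{\bar D}$.
Data processing gives $\KL(\mathbb P_{\bar D}\|\mathbb P_0)\ge\frac34\ln(3\Lambda)-\frac14\ln4>J$, which contradicts \eqref{eq:kl}.

\item \emph{Guarantee in probability, $J=\frac12\ln(1/\delta)$.}
The sign of $\hat w^{(1)}$ distinguishes $z=r$ from $z=-r$, with both error probabilities at most $\delta$.
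The Bretagnolle--Huber inequality gives $2\delta\ge\frac12e^{-J}=\frac12\sqrt\delta$, which is false for $\delta\le1/100$.

\item \emph{Guarantee in probability, $N\ge4$, $J=\frac14\ln N$.}
Let $z$ be uniform on $\{r,3r,\dots,3^{N-1}r\}$. With probability at least $0.99$ we have $|\hat w^{(1)}-z|\le z/8$, which identifies $z$.
By \eqref{eq:kl}, the mutual information between $z$ and $Y_{0:T}$ is at most $J$.
Fano's inequality gives $0.99\ln N\le J+\ln2\le\frac34\ln N$, which is false.
\end{enumerate}
Thus $B>\theta_J/8$ in each case.
Finally, $L_\E(\bar D)\le2\ln(3\Lambda)$ and $L_\delta(\bar D)\le\ln(2eN/\delta)$.
So $L(\bar D)$ is at most an absolute constant times the largest applicable $J$. This completes the proof of Theorem~\ref{thm:lower}. \qed

\section{Future Work}\label{sec:future}

Three questions remain open.
First, BORA keeps one learner per radius, whereas BANCO takes $O(d)$ time per round. We do not know whether the optimal high-probability rate can be reached at that cost, or with constants small enough for practice.
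Second, for $\eps>1$ our lower bound on the adaptation terms covers only first-order protocols. An individual with a large budget could report on several radii at once, which may reduce the iterated-logarithm term.
Third, BORA needs the constants $(\Sigma,s)$. These are known when the randomizer is public, but it would be useful to keep the optimal rate when individuals choose undisclosed privacy levels, as in \citet{vdH19}.

\end{document}
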